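\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amsthm, booktabs, enumitem, natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\IF}{\operatorname{IF}}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\Hb}{\overline H}

\begin{document}

\title{Critical Tail Weighting and Optimal Power at the Gaussian Boundary of a Hypergeometric Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper finds the optimal tail weight for the minimum-distance normality test of \citet{lawford26}. The test concerns the Gaussian boundary point $c=3/2$ of the family
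\[
    G_c(z)=\frac12+z\,\frac{\Gamma(c-1/2)}{2\sqrt2\,\Gamma(c)}\,{}_1F_1\!\left(\frac12;c;-\frac{z^2}{2}\right),\quad c\ge\frac32 .
\]
For the weights $[\Phi(1-\Phi)]^{-\lambda}d\Phi$ with $\lambda<1$, it is known to have null limit $\frac12\delta_0+\frac12\chi_1^2$ and to detect $c-3/2$ of order $n^{-1/2}$. I restrict the weight to a slowly growing interval, allow $0\le\lambda<2$, and show that this null limit holds if and only if $\lambda\le3/2$. For $1<\lambda\le3/2$ the power at level $\alpha$ is
\[
    1-(1-\alpha)\exp\{-(\lambda-1)\,n\,(c-3/2)/\log n\}+o(1),
\]
uniformly in $c\ge3/2$. The detection rate thus improves to $(\log n)/n$, and at $\lambda=3/2$ the test attains the Neyman--Pearson envelope over the whole family. These results also hold when location and scale are estimated, by the mean and standard deviation or by the median and IQR. The same test attains the envelope against a wide class of heavy-tailed contaminations. With known location and scale, it comes within a factor $\log^2n$ of the Hellinger detection limit for all symmetric Gaussian mixtures whose component variances are at least one.
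\end{abstract}

\newpage

\section{Introduction}\label{sec:introduction}

A Gaussian model can describe almost all of a sample well and still be badly wrong about extreme events. This is a familiar concern for asset returns and forecast errors, where a small heavy-tailed component can determine the far quantiles. A test of normality that is directed at heavy tails should therefore be judged by how small a component it can find. It is also useful for such a test to have a simple null distribution, and to work when location and scale are unknown.

\citet{lawford26} builds a directed test on the hypergeometric family
\[
    G_c(z)=\frac12+z\,\frac{\Gamma(c-1/2)}{2\sqrt2\,\Gamma(c)}\,{}_1F_1\!\left(\frac12;c;-\frac{z^2}{2}\right),\quad c\ge c_0=\frac32 .
\]
Here $G_{c_0}=\Phi$, while every other member has a density that decays like $(c-c_0)|z|^{-3}$. The parameter is fitted by minimising $Q_n(c)=\int(\widehat F_n-G_c)^2d\nu$ for a fixed finite measure $\nu$, and normality is rejected when $T_n=n\{Q_n(c_0)-Q_n(\widehat c_n)\}$ is large. The main theorem of that paper (Theorem~3.18, with Theorem~4.4 for estimated location and scale) states that a known multiple $\widetilde T_n$ of $T_n$ satisfies
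\begin{equation}\label{eq:chibar}
    \widetilde T_n\Rightarrow\tfrac12\delta_0+\tfrac12\chi_1^2
\end{equation}
under the null. The accompanying local power theory concerns $c-c_0$ of order $n^{-1/2}$. The proposed weights are
\begin{equation}\label{eq:nu}
    d\nu_\lambda(z)=[\Phi(z)\{1-\Phi(z)\}]^{-\lambda}\,d\Phi(z)
\end{equation}
with $\lambda<1$, and Remark~3.1 there anticipates that little power is lost by fixing $\lambda=1/2$.

This paper shows that a large gain lies beyond $\lambda=1$. I keep the criterion, the statistic, and the critical values, but restrict $\nu_\lambda$ to a growing interval such as $[-\log n,\log n]$ and allow $0\le\lambda<2$. The first result gives the exact range of the boundary limit: \eqref{eq:chibar} holds if and only if $\lambda\le3/2$. For larger $\lambda$ the limit is built from a stable law, and the mass at zero is $\lambda-1$.

The second and central result is an approximation to the entire power function. Write $\Pi(x)=1-(1-\alpha)e^{-x}$ and $\tau_n(c)=n(c-c_0)/(2\log n)$. Let $\pi_n(c)$ be the power of the test at level $\alpha$, and $\pi_n^*(c)$ that of the most powerful test of $\Phi$ against $G_c$. For $1<\lambda\le3/2$,
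\[
    \sup_{c\ge c_0}\bigl|\pi_n(c)-\Pi\{2(\lambda-1)\tau_n(c)\}\bigr|\to0,
    \qquad
    \sup_{c\ge c_0}\bigl|\pi_n^*(c)-\Pi\{\tau_n(c)\}\bigr|\to0 .
\]
The detection rate is $(\log n)/n$, and the efficiency is $2(\lambda-1)$. The largest exponent that preserves \eqref{eq:chibar} therefore gives an asymptotically uniformly most powerful test. This remains true when the test estimates location and scale and its Neyman--Pearson competitor knows them. By contrast, no weight that is fixed in $n$ and keeps the criterion finite lets the fixed-scale test improve on the rate $n^{-1/2}$.

The optimality of $\lambda=3/2$ is not confined to the hypergeometric family. The same test attains the power envelope against sparse contamination by any law with a bounded density whose two-sided hazard rate is $o(z/\log z)$. This class includes Student, Laplace, and lognormal laws. Its fixed-scale version is also consistent against any sequence of symmetric Gaussian mixtures with component variances at least one, as soon as $n$ times the squared Hellinger distance from $\Phi$ grows faster than $\log^2n$. No test has nontrivial power when that product tends to zero.

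The paper draws on several literatures. Limits of the form \eqref{eq:chibar} go back to \citet{chernoff54}, \citet{self_liang87}, and \citet{andrews01}, and the correction for estimated parameters to \citet{durbin73}. Likelihood inference at a Gaussian boundary with heavy-tailed neighbours is nonregular. \citet{dumouchel83} showed this for stable laws. \citet{battey_etal24} develop the null theory for two-component mixtures with known components, where the boundary probability is the sign probability of a stable law. The same mechanism produces the mass $\lambda-1$ here.

The closest results on power come from sparse signal detection \citep{ingster97, donoho_jin04, cai_wu14}, where the null distribution is taken as known. The form of $\Pi$ is not new. It is the envelope of a degenerate limit experiment described by \citet{ditzhaus_janssen18}, and \citet[Theorem~2]{li_fithian20} obtain it as the limiting power of the maximum test against location mixtures with polynomial tails. Scores that grow like $e^{z^2/4}$, or like the inverse square root of a $p$-value, are used by \citet{chan17} and \citet{hu_etal21} to reach optimal detection boundaries. The score induced by $\lambda=3/2$ has this growth up to a logarithmic factor in the $p$-value, and that factor makes its variance finite. The idea of adding a term that is negligible under the null and diverges under sparse alternatives is the power enhancement principle of \citet{fan_etal15}, which I use in Corollary~\ref{cor:domination}. To my knowledge, the threshold $\lambda=3/2$ and the efficiency $2(\lambda-1)$ are new. So is the conclusion that one minimum-distance statistic combines the limit \eqref{eq:chibar}, the exact envelope under unknown location and scale, and near-optimality over Gaussian mixtures.

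Section~\ref{sec:family} linearises the family at the boundary. Section~\ref{sec:inference} reduces the fit improvement to a sample mean and derives the null theory. Section~\ref{sec:power} contains the power results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} gives the proofs, and Appendix~\ref{app:dependencies} records how they depend on one another.

\section{The hypergeometric family near the boundary}\label{sec:family}

Throughout, $\theta=c-c_0$, $Z\sim\N(0,1)$, $\phi=\Phi'$, $\Pb=1-\Phi$, and $x_+=\max(x,0)$. The letter $C$ denotes a finite positive constant that does not depend on $n$ and may change from line to line. For $\theta>0$, $G_c$ is the law of $Z/\sqrt\Lambda$, where $\Lambda\sim\Beta(1,\theta)$ is independent of $Z$ \citep[Proposition~2.11]{lawford26}. Its density is therefore
\begin{equation}\label{eq:mixture}
    g_c(z)=\theta\int_0^1\sqrt u\,\phi(z\sqrt u)\,(1-u)^{\theta-1}\,du .
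\end{equation}
Define the departure from normality and its derivative at the boundary by
\[
    D_\theta(z)=\Phi(z)-G_{c_0+\theta}(z),\qquad D(z)=\frac{\partial D_\theta(z)}{\partial\theta}\Big|_{\theta=0}.
\]
The weights used below are very large in the tails, so the approximation $D_\theta\approx\theta D$ is needed in relative terms and uniformly in $z$.

\begin{lemma}[Linearisation at the boundary]\label{lem:linear}
The functions $D_\theta$ and $D$ are odd and continuous, $D>0$ on $(0,\infty)$, and $D(z)\sim1/(2z^2)$ as $z\to\infty$. There is an absolute constant $C_0$ such that, for all $\theta\ge0$ and $z>0$,
\begin{gather}
    \frac{\theta D(z)}{1+C_0\theta/(1+z^2)}\le D_\theta(z)\le\theta D(z),
    \qquad \frac{\partial D_\theta(z)}{\partial\theta}\ge e^{-C_0\theta}D(z),\label{eq:linear}\\
    |g_c(z)-\phi(z)|\le C_0\,\theta\,(1+z)^{-3}.\label{eq:density}
\end{gather}
\end{lemma}

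\section{Minimum-distance inference}\label{sec:inference}

This section defines the statistic for all $\lambda<2$, bounds it above and below in terms of a sample mean, and finds its null limit.

\subsection{Criterion and test statistic}\label{subsec:criterion}

Given observations $X_1,\ldots,X_n$, let $\widehat F_n$ be the empirical distribution function of $Y_i=(X_i-\widehat\mu_n)/\widehat\sigma_n$. The three standardisations of \citet{lawford26} are treated together, and are labelled by $\diamond\in\{0,P,R\}$. The fixed-scale version ($0$) sets $(\widehat\mu_n,\widehat\sigma_n)=(0,1)$. The version $P$ uses the sample mean and the standard deviation with divisor $n$. The version $R$ uses the sample median and the interquartile range divided by $2a$, where $a=\Phi^{-1}(3/4)$. The influence functions of the three scale estimators at $\Phi$ are
\[
    \IF^0(z)=0,\qquad \IF^P(z)=\frac{z^2-1}{2},\qquad \IF^R(z)=\frac{1/2-\mathbf 1\{|z|\le a\}}{2a\phi(a)} .
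\]
For a measure $\nu$ and $\mathcal C=[c_0,c_U]$, put
\[
    Q_n(c)=\int_{\mathbb R}(\widehat F_n-G_c)^2\,d\nu,\qquad
    \widehat c_n\in\arg\min_{c\in\mathcal C}Q_n(c),\qquad
    T_n=n\{Q_n(c_0)-Q_n(\widehat c_n)\}.
\]
Unless stated otherwise, $\nu$ is the restriction $\nu_{\lambda,n}$ of \eqref{eq:nu} to an interval $[-t_n,t_n]$. The associated score functions are
\[
    \psi(z)=\int_0^{|z|}D\,d\nu_\lambda,\qquad \psi_n(z)=\psi(|z|\wedge t_n),
\]
and the null constants are $m_n=\E\psi_n(Z)$ and
\[
    B_n=\int D^2\,d\nu_{\lambda,n},\quad
    \kappa_n=\int z\phi(z)D(z)\,d\nu_{\lambda,n}(z),\quad
    v_n=\Var\{\psi_n(Z)-\kappa_n\IF^\diamond(Z)\}.
\]
For $\alpha\in(0,1/2)$, the test rejects when
\[
    \widetilde T_n=B_nT_n/v_n>k_\alpha=\chi^2_{1,1-2\alpha}.
\]
When $\lambda<1$ and $t_n=\infty$, this is exactly the test of \citet{lawford26}, whose constants are $H_{c_0}=2B_n$ and $\Omega^\diamond_{c_0}=4v_n$.

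\subsection{Assumptions}\label{subsec:assumptions}

\begin{enumerate}
    \item[(A1)] \textit{(Search interval.)} The upper limit $c_U\in(c_0,\infty)$ is fixed.
    \item[(A2)] \textit{(Weight.)} The exponent $\lambda\in[0,2)$ is fixed.
    \item[(A3)] \textit{(Truncation.)} The sequence $t_n$ is deterministic, $t_n^2/\log n\to\infty$, and $t_n<\infty$ if $\lambda>1$.
\end{enumerate}

\noindent These conditions are maintained throughout. They restrict the procedure only, and the true $c$ may exceed $c_U$. The choice $t_n=\log n$ satisfies (A3) for every $\lambda$. For $\diamond\in\{P,R\}$ the statistic is invariant to the location and scale of the data. Every result stated for standardised distributions then holds for arbitrary unknown location and scale.

\subsection{Reduction to a sample mean}\label{subsec:reduction}

Write $\Delta_n=\Phi-\widehat F_n$, and define
\[
    A=\int\Delta_nD\,d\nu,\qquad W=\int|\Delta_nD|\,d\nu .
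\]
The next inequality is deterministic, and its constant does not involve $\nu$. It takes the place of the usual localisation argument, and it allows the mass of $\nu$ to diverge.

\begin{lemma}[Two-sided bound for the fit improvement]\label{lem:sandwich}
Let $\nu$ be a Borel measure that is finite on bounded sets, with $0<B=\int D^2d\nu<\infty$. There is a constant $K$, depending only on $c_U$, such that for every sample
\[
    \frac{T_n}{n}\ge\frac{A_+^2}{B+KW},\qquad\text{and}\qquad
    \frac{T_n}{n}\le\frac{A_+^2}{B-KW}\quad\text{if }B>KW .
\]
\end{lemma}

\noindent For $z>0$, the quantities $\Delta_n(z)$ and $-\Delta_n(-z)$ are the two empirical tail probabilities minus $\Pb(z)$. Integrating them against $D\,d\nu_{\lambda,n}$ gives
\begin{equation}\label{eq:A}
    A=\frac1n\sum_{i=1}^n\psi_n(Y_i)-m_n .
\end{equation}
Both quantities are at least $-\Pb(z)$, which bounds the negative part of $\Delta_nD$. Hence
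\begin{equation}\label{eq:W}
    W\le A+2\int\min\{\|\Delta_n\|_\infty,\Pb(|z|)\}\,|D(z)|\,d\nu_{\lambda,n}(z)\le A+2m_n .
\end{equation}
The behaviour of the test is thus governed by the growth of $\psi$.

\begin{lemma}[Growth of the score]\label{lem:score}
The function $\psi$ is even, continuously differentiable, and strictly increasing in $|z|$. It satisfies
\begin{equation}\label{eq:psiprime}
    |\psi'(z)|\le Ce^{(\lambda-1)_+z^2/2},\qquad |\psi'(z)|\le C(1+|z|)\{1+\psi(z)\}.
\end{equation}
If $\lambda\le1$, then $\psi(z)=O(\log z)$ as $z\to\infty$. If $1<\lambda<2$, then
\begin{equation}\label{eq:psi}
    \psi(z)\sim\frac{\psi'(z)}{(\lambda-1)z}\sim\frac{z^{\lambda-3}\phi(z)^{1-\lambda}}{2(\lambda-1)},\quad z\to\infty .
\end{equation}
In this case $\E\psi(Z)^p<\infty$ for $p>0$ if and only if $p\le1/(\lambda-1)$, and $B_n$ grows faster than every power of $n$.
\end{lemma}

\noindent In particular, $m_n$ and $1/B_n$ are bounded, and so is $v_n$ when $\lambda\le3/2$. Lemma~\ref{lem:sandwich} and \eqref{eq:W} now have two consequences that are used repeatedly:
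\begin{align}
    \widetilde T_n&=\{1+o_p(1)\}\,nA_+^2/v_n &&\text{if }W\to_p0,\label{eq:S1}\\
    \widetilde T_n&\ge\frac{nA_+^2}{C(1+\sqrt nA_+)} &&\text{for every sample, if }\lambda\le3/2 .\label{eq:S2}
\end{align}

\subsection{Boundary inference}\label{subsec:boundary}

At $\lambda=3/2$, \eqref{eq:psi} shows that $\psi(z)^2\phi(z)$ is of order $|z|^{-3}$. The score still has a finite variance, but no higher moment. This is where the boundary limit ends.

\begin{theorem}[Sharp range of the boundary limit]\label{thm:null}
Suppose that the Gaussian null holds, and let $\diamond\in\{0,P,R\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
    \item If $0\le\lambda\le3/2$, then $\widetilde T_n\Rightarrow\frac12\delta_0+\frac12\chi_1^2$.
    \item If $3/2<\lambda<2$ and $\ell_n=\psi\{\Phi^{-1}(1-1/n)\}$, then $nB_nT_n/\ell_n^2\Rightarrow\zeta_+^2$. Here $\zeta$ is a nondegenerate stable variable of index $1/(\lambda-1)$, with mean zero and maximal positive skewness. Moreover,
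    \[
        \Pr(T_n=0)\to\lambda-1>\tfrac12,
    \]
    so no deterministic rescaling of $T_n$ has the limit in \textup{(i)}.
\end{enumerate}
\end{theorem}

\noindent The same reduction yields a rate of convergence.

\begin{proposition}[Accuracy of the null approximation]\label{prop:rate}
Let $\diamond=0$. Under the null, the Kolmogorov distance between the law of $\widetilde T_n$ and $\frac12\delta_0+\frac12\chi_1^2$ is
\[
    O(n^{-1/2})\ \text{ if }1<\lambda\le\tfrac43,\qquad
    O\bigl(n^{-(3-2\lambda)/(2\lambda-2)}\bigr)\ \text{ if }\tfrac43<\lambda<\tfrac32,
\]
and $O(1/\log n)$ if $\lambda=3/2$.
\end{proposition}

\noindent A directed test is meant to deliver a fitted parameter as well as a decision. The heavier weights preserve this feature.

\begin{proposition}[Estimation error]\label{prop:estimator}
Let $\diamond=0$, $1<\lambda<2$, and $q>0$. For all large $n$ and all $c\in\mathcal C$, a sample from $G_c$ satisfies
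\[
    \E(\widehat c_n-c)^2\le C\left\{\frac{(c-c_0)\,t_n^2}{n}+n^{-q}\right\}.
\]
\end{proposition}

\noindent With $t_n=\log n$, the bound on the error is within a factor $\log n$ of $n^{-1/2}$ at interior points. It is of smaller order than $n^{-1/2}$ whenever $c-c_0=o(1/\log^2n)$.

\section{Asymptotic power}\label{sec:power}

This section first shows that the weight must depend on $n$. It then studies the response of the statistic to a few large observations, and derives the power function. Recall that $\Pi(x)=1-(1-\alpha)e^{-x}$.

\subsection{Fixed weights}\label{subsec:fixed}

Let $\nu$ be finite on bounded sets. By Lemma~\ref{lem:linear}, $Q_n(c)$ is finite for $c>c_0$ only if $\int D^2d\nu<\infty$. The following result therefore covers every usable fixed weight of this kind, including all those of \citet{lawford26}.

\begin{proposition}[The root-$n$ barrier]\label{prop:barrier}
Let $\nu$ be as in Lemma~\ref{lem:sandwich} and not depend on $n$. Let $\diamond=0$, and let $v$ be the null variance of $\sqrt nA$. If $c_n-c_0=o(n^{-1/2})$, then $BT_n/v\Rightarrow\frac12\delta_0+\frac12\chi_1^2$ under $G_{c_n}$. The power of the resulting test tends to $\alpha$.
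\end{proposition}

\subsection{Sparse outliers}\label{subsec:outliers}

By \eqref{eq:A}, an observation at $z$ moves $\sqrt nA$ by about $\psi(z)/\sqrt n$. The next lemma shows that standardisation does not hide this effect, even when the observation inflates the sample standard deviation.

\begin{lemma}[Response to a few outliers]\label{lem:outliers}
Let $\lambda\le3/2$ and $\diamond\in\{0,P,R\}$. Let $Z_1,\ldots,Z_n$ be i.i.d.\ $\N(0,1)$, and obtain $X_1,\ldots,X_n$ by replacing $O_p(1)$ of them with arbitrary values. Let $M_n$ be the largest absolute value among the replacements, with $M_n=0$ if there are none. Let $u_n>0$ be deterministic.
\begin{enumerate}[label=\textup{(\roman*)}]
    \item If $u_n=O(\sqrt{\log n})$ and $\psi(u_n)=o(\sqrt n)$, then the probability that $M_n\le u_n$ and the test decides differently on the two samples tends to zero.
    \item If $\lambda>1$ and $\psi(u_n)/\sqrt n\to\infty$, then the probability that $M_n>u_n$ and the test does not reject on $X_1,\ldots,X_n$ tends to zero.
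\end{enumerate}
\end{lemma}

\noindent Put $b_n=(2\log n+8\log\log n)^{1/2}$, a level just beyond the range of a Gaussian sample. Call densities $f_n$ an \emph{edge sequence with intensity} $\tau\in[0,\infty)$ if
\begin{equation}\label{eq:edge}
    n\int_{|z|\le b_n}\bigl(\sqrt{f_n}-\sqrt\phi\bigr)^2dz\to0,
    \qquad n\int_{|z|>b_n}f_n\,dz\to\tau .
\end{equation}
No symmetry is required, and the mass beyond $b_n$ may be placed anywhere.

\begin{theorem}[Optimality against edge sequences]\label{thm:edge}
Let $f_n$ be an edge sequence with intensity $\tau$. The power of the most powerful level-$\alpha$ test of $\phi$ against $f_n$ tends to $\Pi(\tau)$. For $\lambda=3/2$ and each $\diamond\in\{0,P,R\}$, the power of the minimum-distance test also tends to $\Pi(\tau)$.
\end{theorem}

\begin{lemma}[Verification of the edge conditions]\label{lem:examples}
The following are edge sequences with intensity $\tau$.
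\begin{enumerate}[label=\textup{(\roman*)}]
    \item The densities $g_{c_n}$, where $\tau_n(c_n)=n(c_n-c_0)/(2\log n)\to\tau$.
    \item The densities $(1-\varepsilon_n)\phi+\varepsilon_nh$, where $n\varepsilon_n\Hb(\sqrt{2\log n})\to\tau$. Here $h$ is a fixed bounded density, $\Hb(z)=\int_{|x|>z}h(x)\,dx>0$ for all $z$, and
    \[
        \rho(z):=\frac{h(z)+h(-z)}{\Hb(z)}=o\!\left(\frac{z}{\log z}\right),\quad z\to\infty .
    \]
\end{enumerate}
\end{lemma}

\noindent Part (ii) covers every Student law, the lognormal law, and all densities proportional to $\exp(-|z|^p)$ with $0<p<2$. The test uses no knowledge of $h$.

\subsection{Hypergeometric alternatives}\label{subsec:hgm}

Let $\pi_n(c)=\Pr(\widetilde T_n>k_\alpha)$ under $G_c$. Let $\pi_n^*(c)$ be the power of the most powerful level-$\alpha$ test of $\Phi$ against $G_c$, based on $n$ observations.

\begin{theorem}[Uniform power function and optimality]\label{thm:power}
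Let $\diamond\in\{0,P,R\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
    \item The power envelope satisfies $\sup_{c\ge c_0}|\pi_n^*(c)-\Pi\{\tau_n(c)\}|\to0$.
    \item If $1<\lambda\le3/2$, then $\sup_{c\ge c_0}|\pi_n(c)-\Pi\{2(\lambda-1)\tau_n(c)\}|\to0$.
    \item If $0\le\lambda\le1$, then $\pi_n(c_n)\to\alpha$ whenever $\tau_n(c_n)$ is bounded.
\end{enumerate}
Consequently, $\lambda=3/2$ is the only exponent in $[0,2)$ for which both
\[
    \widetilde T_n\Rightarrow\tfrac12\delta_0+\tfrac12\chi_1^2\ \text{ under the null}
    \qquad\text{and}\qquad
    \sup_{c\ge c_0}|\pi_n^*(c)-\pi_n(c)|\to0 .
\]
\end{theorem}

\begin{remark}[Why the two thresholds coincide]
By \eqref{eq:psi}, a single observation forces rejection once its square exceeds about $(\log n)/(\lambda-1)$. The largest square in a Gaussian sample is about $2\log n$. A central limit theorem requires that no null observation have this much influence, so $\lambda\le3/2$. Full efficiency requires that observations just outside the null range do have it, so $\lambda\ge3/2$.
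\end{remark}

\begin{remark}[Size of the gain]
To reach a given power against $c_0+\theta$ with $\theta$ small, the fixed-scale test with a fixed weight needs at least of order $\theta^{-2}$ observations. With $\lambda=3/2$, the order is $\theta^{-1}\log(1/\theta)$, and the constant is the best possible. At the local alternatives $c_0+t/\sqrt n$ of \citet{lawford26}, the power now tends to one for every $t>0$. The mean/SD version had almost no power in the simulations of that paper, and it becomes asymptotically optimal under the critical weight.
\end{remark}

A change of weight can raise or lower power against contiguous alternatives outside the family. This can be avoided by adding a small multiple of the critical weight to the original one, in the manner of \citet{fan_etal15}.

\begin{corollary}[Improvement without loss of contiguous power]\label{cor:domination}
Let $\lambda_0\in[0,1)$ and $\diamond\in\{0,P,R\}$. Define $\widetilde T_n^\dagger$ as in Section~\ref{subsec:criterion}, using the measure $\nu_{\lambda_0}+(\log n)^{-1}\nu_{3/2,n}$. Under the null, and under any contiguous alternatives, the tests based on $\widetilde T_n^\dagger$ and on $\nu_{\lambda_0}$ agree with probability tending to one. The conclusions of Theorems~\ref{thm:edge} and~\ref{thm:power}\textup{(ii)} for $\lambda=3/2$ hold for $\widetilde T_n^\dagger$.
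\end{corollary}

\subsection{General Gaussian mixtures}\label{subsec:mixtures}

The alternatives considered so far reveal themselves through a few extreme observations. The critical weight also responds to evidence spread through the body of the sample. Let $\mathcal K$ be the class of even densities $f$ for which $f/\phi$ is convex. It contains the density of every symmetric law of the form $U+VZ$, where $(U,V)$ is independent of $Z$ and $V\ge1$. Indeed, $f/\phi$ is then an average of exponentials of convex functions. In particular, $\mathcal K$ contains the hypergeometric family. Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2dz$.

\begin{theorem}[Near-optimal detection over $\mathcal K$]\label{thm:mixtures}
Let $\lambda=3/2$, $\diamond=0$, and $f_n\in\mathcal K$. If $n\,d_H^2(f_n,\phi)/\log^2n\to\infty$, then the power of the minimum-distance test against $f_n$ tends to one. If $n\,d_H^2(f_n,\phi)\to0$, then no level-$\alpha$ test has limiting power above $\alpha$.
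\end{theorem}

\begin{remark}[Comparison with the maximum test]
The test based on $\max_i|X_i|$ does not have this property. The law $\N(0,1+n^{-1/4})$ belongs to $\mathcal K$ and has $n\,d_H^2$ of order $\sqrt n$. Its tail probabilities at levels of order $\sqrt{\log n}$ are asymptotic to those of $\Phi$, so the power of the maximum test tends to $\alpha$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The exponent of the minimum-distance weight has two critical values. Once it passes $1$, the test detects hypergeometric departures of order $(\log n)/n$. Once it passes $3/2$, the limit $\frac12\delta_0+\frac12\chi_1^2$ fails. Between these values the efficiency rises linearly from zero to one. At $\lambda=3/2$ the familiar critical values give an asymptotically uniformly most powerful test, with or without estimated location and scale.

The results concern independent observations and are asymptotic; no simulations are reported here. The error bound for the null approximation at $\lambda=3/2$ is only logarithmic. Since $\widetilde T_n$ is pivotal, simulated critical values can be used in small samples. They converge to $k_\alpha$, so the power limits are unchanged. An alternative is $\lambda=4/3$, which has efficiency $2/3$ and, for known location and scale, a null error of order $n^{-1/2}$. Natural next steps are a second-order comparison of the tests that attain the envelope, a version of Theorem~\ref{thm:mixtures} with unknown scale, and an extension to residuals from volatility models.

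\newpage
\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Euler's integral \citep[eq.~13.2.1]{abramowitz_stegun72} states that
\[
    {}_1F_1(\tfrac12;c;x)=\frac{\Gamma(c)}{\sqrt\pi\,\Gamma(c-1/2)}\int_0^1e^{xu}u^{-1/2}(1-u)^{c-3/2}\,du .
\]
Substituting $u=s^2$ gives $G_c(z)=\frac12+z\int_0^1\phi(zs)(1-s^2)^\theta ds$. Put $L(s)=-\log(1-s^2)$ and $I_k(z)=\int_0^1\phi(zs)L(s)^kds$ for $k=1,2$. Then
\[
    D_\theta(z)=z\int_0^1\phi(zs)\{1-e^{-\theta L(s)}\}\,ds,\qquad D(z)=zI_1(z).
\]
Each $I_k$ is even, positive, and continuous. The range $s>1/2$ contributes at most $C\phi(z/2)$ to it. On $s\le1/2$ we have $L(s)\le2s^2$, and $L(s)\sim s^2$ at zero. The substitution $y=zs$ and dominated convergence therefore give
\[
    z^{2k+1}I_k(z)\to\int_0^\infty y^{2k}\phi(y)\,dy .
\]
Hence $D(z)\sim1/(2z^2)$, and $I_2/I_1\le C_0/(1+z^2)$ for some constant $C_0$.

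The upper bound on $D_\theta$ follows from $1-e^{-x}\le x$. For the lower bound, $1-e^{-x}\ge x/(1+x)$ and the Cauchy--Schwarz inequality give
\[
    D_\theta(z)\ge\theta z\int_0^1\frac{\phi(zs)L(s)}{1+\theta L(s)}\,ds
    \ge\frac{\theta zI_1^2}{I_1+\theta I_2}=\frac{\theta D(z)}{1+\theta I_2/I_1}.
\]
Jensen's inequality gives $\partial D_\theta/\partial\theta=z\int_0^1\phi(zs)Le^{-\theta L}ds\ge De^{-\theta I_2/I_1}$. This proves \eqref{eq:linear}.

Finally, let $k(u)=\sqrt u\,\phi(z\sqrt u)$, so that $k(1)=\phi(z)$. By \eqref{eq:mixture},
\[
    |g_c(z)-\phi(z)|\le\theta\int_0^1\frac{|k(u)-k(1)|}{1-u}\,du .
\]
The range $u\le1/2$ contributes at most $2\int_0^1k(u)\,du+\phi(z)$ to the integral, and $\int_0^1k(u)\,du=2z^{-3}\int_0^zy^2\phi(y)\,dy$. On $u\ge1/2$ the integrand is at most $\sup_{[1/2,1]}|k'|\le C(1+z^2)e^{-z^2/4}$. Both contributions are at most $C(1+z)^{-3}$. Enlarging $C_0$ gives \eqref{eq:density}.
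\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Outside a bounded set, $|\Delta_n(z)|=\Pb(|z|)\le|D(z)|$. Thus $W$ is finite, and $Q_n$ is finite and continuous on $\mathcal C$. Put $\theta_U=c_U-c_0$ and $K=\max\{2C_0(1+C_0\theta_U),1/\theta_U\}$. Since $\widehat F_n-G_c=D_\theta-\Delta_n$,
\[
    Q_n(c_0)-Q_n(c)=2\int\Delta_nD_\theta\,d\nu-\int D_\theta^2\,d\nu .
\]
Let $r=\theta/(1+C_0\theta)$. By \eqref{eq:linear} and oddness, $r\le D_\theta(z)/D(z)\le\theta$ for $z\ne0$. For $\theta\le\theta_U$ we also have
\[
    2(\theta-r)=2C_0(1+C_0\theta)r^2\le Kr^2\le K\theta^2 .
\]
The integral $\int\Delta_nD_\theta\,d\nu$ differs from each of $\theta A$ and $rA$ by at most $(\theta-r)W$. It follows that
\[
    2\theta A-\theta^2(B+KW)\le Q_n(c_0)-Q_n(c)\le2rA-r^2(B-KW).
\]
On the left take $\theta=A_+/(B+KW)$, which is at most $1/K\le\theta_U$ because $A\le W$. On the right maximise over $r\ge0$.
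\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
The density $w=\phi\,[\Phi\Pb]^{-\lambda}$ of $\nu_\lambda$ is even, positive, and continuous, and $\psi'=Dw$. Since $\Pb(z)\sim\phi(z)/z$, we have $w(z)\sim z^\lambda\phi(z)^{1-\lambda}$ and
\begin{equation}\label{eq:psiprime_asymp}
    \psi'(z)\sim\tfrac12z^{\lambda-2}\phi(z)^{1-\lambda},\quad z\to\infty .
\end{equation}
For $\lambda\le1$ this is $O(1/z)$. For $\lambda>1$, l'H\^opital's rule gives \eqref{eq:psi}. The bounds \eqref{eq:psiprime} follow in both cases.

Let $\lambda>1$. Then $\psi^p\phi$ is asymptotic to a multiple of $z^{p(\lambda-3)}\phi^{1-p(\lambda-1)}$. This is integrable for $p<1/(\lambda-1)$ and is not for $p>1/(\lambda-1)$. At equality it is integrable, because $(\lambda-3)/(\lambda-1)<-1$ when $\lambda<2$. Lastly,
\[
    B_n\ge\int_{t_n-1}^{t_n}D^2w\,dz\ge C^{-1}t_n^{-4}e^{(\lambda-1)(t_n-1)^2/2},
\]
which grows faster than every power of $n$ by (A3).
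\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Write $Z_i$ for the standard normal observations. Put $m=\E\psi(Z)$ and $\kappa=\E Z\psi'(Z)$, which are finite by \eqref{eq:psiprime}, and let
\[
    \Psi_n(\mu,\sigma)=\frac1n\sum_{i=1}^n\psi\!\left(\frac{Z_i-\mu}{\sigma}\right).
\]
The gradient of $\psi\{(z-\mu)/\sigma\}$ is continuous in $(\mu,\sigma)$. By \eqref{eq:psiprime} and $\lambda<2$, on a small closed ball around $(0,1)$ it is bounded by $Ce^{\gamma z^2/2}$ for some $\gamma<1$. This bound is integrable under $\Phi$. By the uniform law of large numbers for continuous, dominated functions on a compact set \citep[Lemma~2.4]{newey_mcfadden94}, $\nabla\Psi_n$ converges uniformly in probability on the ball to its continuous expectation. That expectation is $(0,-\kappa)$ at $(0,1)$, since $\psi'$ is odd. The mean value theorem now gives, for any random pair $(\mu_n,\sigma_n)=(0,1)+O_p(n^{-1/2})$,
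\begin{equation}\label{eq:taylor}
    \Psi_n(\mu_n,\sigma_n)=\Psi_n(0,1)-\kappa(\sigma_n-1)+o_p(n^{-1/2}).
\end{equation}

For each standardisation, $\widehat\mu_n=O_p(n^{-1/2})$ and $\widehat\sigma_n-1=n^{-1}\sum_i\IF^\diamond(Z_i)+o_p(n^{-1/2})$. For $R$ this is the representation of sample quantiles of \citet{bahadur66}. Since $\max_i|Y_i|=O_p(\sqrt{\log n})$, with probability tending to one $\psi_n(Y_i)=\psi(Y_i)$ for all $i$. Also $m-m_n=2\int_{t_n}^\infty\Pb\,\psi'\,dz=o(1/n)$, by \eqref{eq:psiprime} and (A3). Therefore \eqref{eq:A} and \eqref{eq:taylor} yield
\begin{equation}\label{eq:expansion}
    A=\frac1n\sum_{i=1}^n\{\psi(Z_i)-m-\kappa\IF^\diamond(Z_i)\}+o_p(n^{-1/2}).
\end{equation}
In particular, $A\to_p0$. The Glivenko--Cantelli theorem and the consistency of $(\widehat\mu_n,\widehat\sigma_n)$ give $\|\Delta_n\|_\infty\to_p0$. Since $\int\Pb(|z|)|D(z)|\,d\nu_\lambda(z)=m<\infty$, dominated convergence in \eqref{eq:W} gives $W\to_p0$.

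\textit{Part (i).} Here $\E\psi(Z)^2<\infty$, so $v_n\to v=\Var\{\psi(Z)-\kappa\IF^\diamond(Z)\}$ by dominated convergence. For $\diamond\in\{0,R\}$ we have $v>0$, because on $(0,a)$ the function $\IF^\diamond$ is constant and $\psi$ is not. For $\diamond=P$ we have $v>0$, because \eqref{eq:psiprime_asymp} rules out $\psi'(z)\equiv\kappa z$. By \eqref{eq:expansion}, $\sqrt nA\Rightarrow\N(0,v)$, and \eqref{eq:S1} completes the proof.

\textit{Part (ii).} Put $\beta=1/(\lambda-1)\in(1,2)$. At $x=\psi(z)$ with $z\to\infty$, \eqref{eq:psi} gives
\[
    -x\,\frac{d}{dx}\log\Pr\{\psi(Z)>x\}=\frac{\phi(z)}{\Pb(z)}\,\frac{\psi(z)}{\psi'(z)}\to\beta .
\]
The nonnegative variable $\psi(Z)$ thus has a regularly varying tail of index $-\beta$, and $n\Pr\{\psi(Z)>\ell_n\}=2$. For such variables, $\ell_n^{-1}\sum_i\{\psi(Z_i)-m\}$ converges to a mean-zero stable variable $\zeta$ of index $\beta$ with maximal positive skewness \citep[Section~XVII.5]{feller71}. This law is continuous, and $\Pr(\zeta\le0)=1/\beta$ (\citealp{zolotarev86}; see also \citealp[Section~4.2]{battey_etal24}).

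Since $\ell_n=n^{\lambda-1+o(1)}$, we have $\sqrt n=o(\ell_n)$, and \eqref{eq:expansion} gives $nA/\ell_n\Rightarrow\zeta$. Lemma~\ref{lem:sandwich} and $W\to_p0$ give the stated limit. They also show that, with probability tending to one, $T_n=0$ if and only if $A\le0$. Hence $\Pr(T_n=0)\to\lambda-1$. By the portmanteau theorem, any weak limit of a rescaling of $T_n$ has mass at least $\lambda-1$ at zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $S_n=\sqrt nA/\sqrt{v_n}$. By \eqref{eq:W}, $\E W\le2m_n$. Markov's inequality and the growth of $B_n$ give $KW/B_n\le1/n$ outside an event of probability $o(1/n)$. Outside that event, Lemma~\ref{lem:sandwich} gives
\[
    \frac{(S_n)_+^2}{1+1/n}\le\widetilde T_n\le\frac{(S_n)_+^2}{1-1/n}.
\]
The limiting distribution function is $\Phi(\sqrt x)$ for $x\ge0$. Replacing $x$ by $x(1\pm1/n)$ changes it by $O(1/n)$, uniformly in $x$. It therefore suffices to bound $\sup_x|\Pr(S_n\le x)-\Phi(x)|$.

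Now $S_n$ is $n^{-1/2}$ times a sum of $n$ independent copies of $\xi=\{\psi_n(Z)-m_n\}/\sqrt{v_n}$, which has mean zero and variance one. For such sums, \citet{chen_shao01} give
\[
    \sup_x|\Pr(S_n\le x)-\Phi(x)|\le4.1\,\E\bigl[\xi^2\min\{1,|\xi|/\sqrt n\}\bigr].
\]
Note that $|\xi|\le C\{1+\psi(Z)\}$. For $p=\min\{3,1/(\lambda-1)\}\ge2$, the expectation is at most $n^{-(p-2)/2}\E|\xi|^p$, and $\E|\xi|^p$ is bounded by Lemma~\ref{lem:score}. This proves the first two rates. For $\lambda=3/2$, split at $|Z|=\sqrt{\log n}$. Below this level $|\xi|\le Cn^{1/4}$, so the contribution is $O(n^{-1/4})$. Above it the contribution is at most $C\int_{\sqrt{\log n}}^\infty z^{-3}dz=O(1/\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimator}]
By the derivative bound in \eqref{eq:linear}, the triangle inequality in $L^2(\nu_{\lambda,n})$, and $Q_n(\widehat c_n)\le Q_n(c)$,
\[
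    e^{-2C_0(c_U-c_0)}B_n(\widehat c_n-c)^2\le\int(G_{\widehat c_n}-G_c)^2\,d\nu_{\lambda,n}\le4Q_n(c).
\]
Moreover,
\[
    \E Q_n(c)=\frac1n\int G_c(1-G_c)\,d\nu_{\lambda,n}\le\frac2n\int_0^{t_n}(\Pb+\theta D)\,d\nu_\lambda\le\frac Cn\,(1+\theta t_n^2B_n).
\]
The last step uses $\int_0^\infty\Pb\,d\nu_\lambda<\infty$, which holds for $\lambda<2$, and $D\le Ct_n^2D^2$ on $[1,t_n]$. Divide by $B_n$ and apply Lemma~\ref{lem:score}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Here $A=n^{-1}\sum_i\xi(X_i)$, where $\xi(x)=\int[\Phi(z)-\mathbf 1\{x\le z\}]D(z)\,d\nu(z)$. Since $B<\infty$ and $|D(z)|\sim1/(2z^2)$,
\[
    \int\Pb(|z|)^{1/2}|D(z)|\,d\nu(z)<\infty,\qquad\int_{|z|\le|x|}|D|\,d\nu\le C(1+x^2).
\]
Hence $|\xi(x)|\le C(1+x^2)$. The function $\xi$ is monotone on each half-line and continuous at zero, and it is not constant because $B>0$. Thus $0<v<\infty$. For a standard normal sample $Z_1,\ldots,Z_n$, it follows that $\sqrt nA\Rightarrow\N(0,v)$. Also $\E|\Delta_n(z)|\le\{\Pb(|z|)/n\}^{1/2}$, so $\E W=O(n^{-1/2})$.

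Construct the sample from $G_{c_n}$ as $X_i=Z_i/\sqrt{\Lambda_i}$, with $\Lambda_i=1$ if $c_n=c_0$. Each observation moves away from zero, so $\Delta_n(z)D(z)$ does not decrease at any $z$. The increase in $A$ therefore bounds the change in $W$. This increase is nonnegative, and its expectation is $\int D_{\theta_n}D\,d\nu\le\theta_nB=o(n^{-1/2})$. Under $G_{c_n}$ we thus still have $\sqrt nA\Rightarrow\N(0,v)$ and $W\to_p0$. Apply Lemma~\ref{lem:sandwich}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outliers}]
Let $\mathcal J$ be the set of replaced indices, and $N_n=O_p(1)$ its size. Write $A(X)$ and $A(Z)$ for the values of $A$ on the two samples.

\textit{Step 1: two deterministic facts.} Let $\lambda>1$. By \eqref{eq:psi}, (A3), and $\psi_n\ge0$, for any sample
\begin{equation}\label{eq:huge}
    \max_i|Y_i|\ge2\left(\frac{\log n}{\lambda-1}\right)^{1/2}
    \quad\Longrightarrow\quad A\ge n^{1+o(1)}-m_n .
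\end{equation}
For large $n$ the test then rejects, by \eqref{eq:S2}.

Next, let $s^2=n^{-1}\sum_iX_i^2$. For $\diamond=P$, both $|\widehat\mu_n|$ and $\widehat\sigma_n$ are at most $s$. For $\diamond=R$, at most one ninth of the $|X_i|$ exceed $3s$. For large $n$ the three sample quartiles thus lie in $[-3s,3s]$, and both $|\widehat\mu_n|$ and $\widehat\sigma_n$ are at most $3s/a\le5s$. Hence
\begin{equation}\label{eq:student}
    \max_i|Y_i|\ge\frac{\max_i|X_i|}{5s}-1,\qquad\diamond\in\{P,R\}.
\end{equation}

\textit{Step 2: moderate outliers.} Fix $K_1$ and work on the event $M_n\le K_1\sqrt{\log n}$. All values in both samples are then uniformly $O_p(\sqrt{\log n})$. The location and scale estimates from the two samples differ by $O_p((\log n)/n)$. For $P$ this is immediate. For $R$, each sample quartile moves by at most $N_n+1$ spacings of the $Z_i$, and the spacings in any fixed bounded interval are uniformly $O_p((\log n)/n)$.

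Let $(\widehat\mu_n,\widehat\sigma_n)$ be computed from the $X_i$. By \eqref{eq:taylor},
\[
    \Psi_n(\widehat\mu_n,\widehat\sigma_n)-m_n=A(Z)+o_p(n^{-1/2}).
\]
The truncation at $t_n$ is inactive with probability tending to one. So $A(X)$ is obtained from the left side by exchanging the summands with $i\in\mathcal J$. By the second bound in \eqref{eq:psiprime}, uniformly over the values $x$ in either sample,
\[
    \left|\log\frac{1+\psi\{(x-\widehat\mu_n)/\widehat\sigma_n\}}{1+\psi(x)}\right|=O_p\!\left(\frac{\log n}{\sqrt n}\right).
\]
Finally, $\max_i\psi(Z_i)=o_p(\sqrt n)$ because $\E\psi(Z)^2<\infty$. On the stated event we obtain
\begin{equation}\label{eq:perturb}
    \sqrt nA(X)=\sqrt nA(Z)+\frac{1+o_p(1)}{\sqrt n}\sum_{j\in\mathcal J}\psi(X_j)+o_p(1).
\end{equation}

\textit{Step 3: part (i).} On $M_n\le u_n$, \eqref{eq:perturb} gives $\sqrt n\{A(X)-A(Z)\}\to_p0$. The empirical distribution functions of the two unstandardised samples differ by at most $N_n/n$, and the estimates are consistent. So $\|\Delta_n\|_\infty\to_p0$, and hence $W\to_p0$, for both samples. By \eqref{eq:S1}, the two statistics differ by $o_p(1)$. Their decisions agree with probability tending to one, since the null limit has no atom at $k_\alpha$.

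\textit{Step 4: part (ii).} Take $K_1=20/\sqrt{\lambda-1}$. On $u_n<M_n\le K_1\sqrt{\log n}$, \eqref{eq:perturb} gives $\sqrt nA(X)\to_p\infty$, and \eqref{eq:S2} gives rejection. Now consider $M_n>K_1\sqrt{\log n}$. With probability tending to one, $s^2\le2+M_n^2/\sqrt n$. Then \eqref{eq:student} gives
\[
    \max_i|Y_i|\ge\tfrac19\min(M_n,n^{1/4})-1,
\]
which holds trivially for $\diamond=0$. For large $n$ the condition in \eqref{eq:huge} is met, and the test rejects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Let $p_n=\int_{|z|>b_n}f_n\,dz=O(1/n)$, and let $f_n^0$ be the density $f_n$ conditioned on $|z|\le b_n$. The triangle inequality in $L^2$ gives
\[
    d_H(f_n^0,\phi)\le\bigl(1-\sqrt{1-p_n}\bigr)+\Bigl\{\int_{|z|\le b_n}\bigl(\sqrt{f_n}-\sqrt\phi\bigr)^2dz\Bigr\}^{1/2}+\{2\Pb(b_n)\}^{1/2}.
\]
Each term is $o(n^{-1/2})$. The total variation distance between two $n$-fold products is at most $\sqrt n$ times the distance $d_H$ between their factors. For $f_n^0$ and $\phi$ it therefore tends to zero.

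A sample from $f_n$ can be generated in two stages. First draw an i.i.d.\ sample from $f_n^0$. Then, independently, replace each entry with probability $p_n$ by a draw from $f_n$ conditioned on $|z|>b_n$. Using a standard normal sample $Z_1,\ldots,Z_n$ in the first stage changes the power of every test by $o(1)$, uniformly over tests. After this change we are in the setting of Lemma~\ref{lem:outliers}. The number $N_n$ of replacements and the variable $M_n$ are independent of the $Z_i$, and $\Pr(N_n=0)\to e^{-\tau}$.

On $N_n=0$ the sample is standard normal. Every level-$\alpha$ test thus has power at most
\[
    \alpha\Pr(N_n=0)+\Pr(N_n>0)+o(1)\to\Pi(\tau).
\]
For $\lambda=3/2$, \eqref{eq:psi} gives
\begin{equation}\label{eq:psib}
    \psi(b_n)\ge C^{-1}\sqrt n\,(\log n)^{5/4}.
\end{equation}
On $N_n>0$ we have $M_n>b_n$, so by Lemma~\ref{lem:outliers}(ii) the minimum-distance test rejects, outside an event of probability $o(1)$. Given $N_n=0$, it rejects with probability tending to $\alpha$, by Theorem~\ref{thm:null}. Its power tends to $\Pi(\tau)$.

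Finally, the same test with nominal level $\alpha'<\alpha$ has size below $\alpha$ for large $n$. Letting $\alpha'\uparrow\alpha$ shows that the power of the most powerful level-$\alpha$ test also tends to $\Pi(\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
I first show that the first condition in \eqref{eq:edge} holds whenever
\begin{equation}\label{eq:envelope}
    |f_n(z)-\phi(z)|\le\frac{C\eta_n}{n}\,e^{\eta_n(b_n-|z|)}\ \text{ for }|z|\le b_n,
    \qquad1\le\eta_n=o\!\left(\frac{b_n}{\log b_n}\right).
\end{equation}
Put $a_n=(2\log n-2\log\log n)^{1/2}$. Then $b_n-a_n=O((\log b_n)/b_n)$, so $\eta_n(b_n-a_n)\to0$. On $a_n<|z|\le b_n$, use $(\sqrt{f_n}-\sqrt\phi)^2\le|f_n-\phi|$. This range contributes at most $2C\{e^{\eta_n(b_n-a_n)}-1\}\to0$ to the first expression in \eqref{eq:edge}. On $|z|\le a_n$, use $(\sqrt{f_n}-\sqrt\phi)^2\le(f_n-\phi)^2/\phi$. With $y=a_n-|z|$ we have $z^2\le a_n^2-a_ny$, so this range contributes at most
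\[
    \frac{C\eta_n^2}{n}\,e^{a_n^2/2}\int_0^\infty e^{-(a_n/2-2\eta_n)y}\,dy\le\frac{C\eta_n^2}{a_n\log n}\to0 .
\]

\textit{Part (i).} Here $\theta_n=O((\log n)/n)$, and $(1+|z|)^{-3}\le(1+b_n)^{-3}e^{3(b_n-|z|)}$ for $|z|\le b_n$. So \eqref{eq:density} gives \eqref{eq:envelope} with $\eta_n=3$. For any $z_n\ge b_n$, \eqref{eq:linear} gives
\begin{equation}\label{eq:tailcount}
    n\int_{|z|>z_n}g_{c_n}\,dz=2n\Pb(z_n)+2nD_{\theta_n}(z_n)=\frac{n\theta_n}{z_n^2}+o(1).
\end{equation}
Taking $z_n=b_n$ proves the second condition in \eqref{eq:edge}.

\textit{Part (ii).} The function $\rho$ is bounded on bounded sets, so $\eta_n=1+\sup_{[0,b_n]}\rho$ is $o(b_n/\log b_n)$. Since $\Hb(z)=\exp(-\int_0^z\rho)$, we have $\phi\le C\Hb$ on $[0,\infty)$, and
\[
    \Hb(b_n)\le\Hb(z)\le\Hb(b_n)\,e^{\eta_n(b_n-z)},\quad0\le z\le b_n .
\]
Taking $z=\sqrt{2\log n}$ shows that $n\varepsilon_n\Hb(b_n)\to\tau$, which gives the second condition in \eqref{eq:edge}. Moreover, for $|z|\le b_n$,
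\[
    |f_n(z)-\phi(z)|\le\varepsilon_n\{h(z)+\phi(z)\}\le C\varepsilon_n\eta_n\Hb(|z|),
\]
and \eqref{eq:envelope} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
It suffices to consider an arbitrary sequence $c_n\ge c_0$. After passing to a subsequence, we may assume that $\tau_n(c_n)\to\tau\in[0,\infty]$.

\textit{Case $\tau<\infty$.} Part (i), and part (ii) for $\lambda=3/2$, follow from Theorem~\ref{thm:edge} and Lemma~\ref{lem:examples}(i). For the other exponents, use the two-stage construction in the proof of Theorem~\ref{thm:edge}. By \eqref{eq:tailcount}, for fixed $x>1$,
\[
    \Pr\bigl(M_n\le x\sqrt{2\log n}\bigr)\to e^{-\tau/x^2}.
\]
Let $1<\lambda<3/2$ and $x_\lambda=(2\lambda-2)^{-1/2}>1$. By \eqref{eq:psi}, $\psi(x\sqrt{2\log n})=n^{(\lambda-1)x^2+o(1)}$, and $(\lambda-1)x_\lambda^2=1/2$. Fix $1<x<x_\lambda<y$. Apply Lemma~\ref{lem:outliers}(i) with $u_n=x\sqrt{2\log n}$, and Lemma~\ref{lem:outliers}(ii) with $u_n=y\sqrt{2\log n}$. Since $M_n$ is independent of the $Z_i$,
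\[
    \limsup_n\bigl|1-\pi_n(c_n)-(1-\alpha)e^{-\tau/x^2}\bigr|\le e^{-\tau/y^2}-e^{-\tau/x^2}.
\]
Letting $x$ and $y$ tend to $x_\lambda$ gives $\pi_n(c_n)\to\Pi\{2(\lambda-1)\tau\}$. If $\lambda\le1$, then Lemma~\ref{lem:outliers}(i) applies for every $x>1$. The display then holds with $1$ in place of $e^{-\tau/y^2}$, and letting $x\to\infty$ proves (iii).

\textit{Case $\tau=\infty$.} Let $1<\lambda\le3/2$. We must show that $\pi_n(c_n)\to1$. By \eqref{eq:huge}, it is enough to prove that $\max_i|Y_i|/\sqrt{\log n}\to_p\infty$. Put
\[
    \vartheta_n=\frac{\theta_n}{1+\theta_n},\qquad V_i=\frac{X_i}{\sqrt{1+\theta_n}},\qquad V^*=\max_i|V_i| .
\]
Then $n\vartheta_n/\log n\to\infty$. For $x\ge1$, apply \eqref{eq:linear} at $z=x\sqrt{1+\theta_n}$, where $\theta_n/(1+z^2)\le1$. This gives
\[
    \frac{\vartheta_n}{Cx^2}\le\Pr(|V_1|>x)\le2\Pb(x)+\frac{C\vartheta_n}{x^2}.
\]
For each $\varepsilon>0$ and all large $n$, the lower bound gives $\Pr\{(V^*)^2\le\varepsilon n\vartheta_n\}\le e^{-1/(C\varepsilon)}$. Thus $n\vartheta_n/(V^*)^2=O_p(1)$. This settles $\diamond=0$, because $|X_i|\ge|V_i|$.

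The upper bound gives $\Pr(V^*>n)\to0$ and $\E\min(V_1^2,n^2)\le C(1+\vartheta_n\log n)$. Hence $n^{-1}\sum_iV_i^2=O_p(1+\vartheta_n\log n)$, and
\[
    \frac{\log n}{(V^*)^2}\cdot\frac1n\sum_{i=1}^nV_i^2
    =O_p\!\left(\frac{\log n}{n\vartheta_n}+\frac{\log^2n}{n}\right)=o_p(1).
\]
The ratio in \eqref{eq:student} is scale invariant, so this settles $\diamond\in\{P,R\}$. Applying the conclusion at nominal level $\alpha/2$ shows that $\pi_n^*(c_n)\to1$ as well. This completes (i) and (ii).

For the last assertion, Theorem~\ref{thm:null} shows that the null limit holds exactly when $\lambda\le3/2$. For $\lambda<3/2$, the sequence with $\tau_n(c_n)=1$ leaves a positive limiting gap to the envelope. For $\lambda=3/2$ the gap vanishes uniformly, by (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:domination}]
The quantities $A$, $W$, $B_n$, $\psi_n$, $m_n$, and $\kappa_n$ are linear in the measure. For $\nu_{3/2,n}$ under the null, $\sqrt nA=O_p(1)$, $W\to_p0$, and $v_n$ is bounded. After multiplication by $1/\log n$, this component changes $\sqrt nA$ and $W$ by $o_p(1)$ and $v_n$ by $o(1)$. It can only increase $B_n$. Thus \eqref{eq:S1} and \eqref{eq:S2} hold for $\widetilde T_n^\dagger$, and the two statistics differ by $o_p(1)$ under the null. The null probability that the tests disagree tends to zero, and contiguity preserves this.

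Besides the null limit, the power arguments for $\lambda=3/2$ used two facts. The first was rejection under the condition in \eqref{eq:huge}. This still holds, since $A\ge n^{1+o(1)}/\log n-C$ there. The second was rejection on $b_n<M_n\le K_1\sqrt{\log n}$. Apply \eqref{eq:perturb} to each of the two components, and use \eqref{eq:psib}. On that event,
\[
    \sqrt nA\ge C^{-1}\{1+o_p(1)\}(\log n)^{1/4}-O_p(1)\to_p\infty,
\]
so the second fact also holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixtures}]
The second assertion follows from the total variation bound used in the proof of Theorem~\ref{thm:edge}. For the first, write $f=f_n$. No constant below depends on $f$.

\textit{Step 1: a bound on the Hellinger distance.} For $u\in(0,1]$, define $z(u)$ by $2\Pb\{z(u)\}=u$, and let $r(u)=(f/\phi)\{z(u)\}$. Since $f/\phi$ is even and convex, $r$ is nonincreasing. Also $\int_0^1r\,du=1$ and $d_H^2(f,\phi)=\int_0^1(\sqrt r-1)^2du$. For $X$ with density $f$, put
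\[
    \Xi(u)=\int_0^u\{r(s)-1\}\,ds=\Pr\{|X|>z(u)\}-u,\qquad J=\int_{1/n}^{3/4}\Xi(u)\,u^{-3/2}\,du .
\]
The function $\Xi$ is concave and vanishes at $0$ and $1$, so it is nonnegative. For $u\le1/2$, concavity gives $\Xi(s)\ge\Xi(u)/2$ on $[u,3u/2]$. Therefore
\begin{equation}\label{eq:Xi}
    \Xi(u)\le CJ\sqrt u,\quad1/n\le u\le1/2 .
\end{equation}
Monotonicity gives $r(u)-1\le\Xi(u)/u$, and $r(u)-1\le2\Xi(1/2)$ for $u\ge1/2$. By \eqref{eq:Xi},
\[
    \int_{1/n}^1(r-1)_+^2\,du\le CJ\int_{1/n}^{1/2}\Xi(u)\,u^{-3/2}\,du+CJ^2\le CJ^2 .
\]

For the negative part, let $\omega=1-r(1)\ge0$, so that $(1-r)_+\le\omega$. The function $q(z)=(f/\phi)(z)-(f/\phi)(0)$ satisfies $\E q(|Z|)=\omega$, and $q(z)/z$ is nondecreasing on $(0,\infty)$ by convexity. Note that $z(1/2)=a$. Two nondecreasing functions have nonnegative covariance. Applying this to $q(z)/z$ and $\mathbf 1\{z>a\}$, under the density $ze^{-z^2/2}$ on $(0,\infty)$, gives
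\[
    \E[q(|Z|)\mathbf 1\{|Z|>a\}]\ge\omega e^{-a^2/2}.
\]
Hence $\Xi(1/2)\ge\omega(e^{-a^2/2}-1/2)$. Since $a<1$, the factor in brackets is positive, and \eqref{eq:Xi} gives $\omega\le CJ$.

Use $(\sqrt r-1)^2\le(r-1)^2$ on $[1/n,1]$ and $(\sqrt r-1)^2\le r+1$ on $(0,1/n)$. Then
\begin{equation}\label{eq:hell}
    d_H^2(f,\phi)\le CJ^2+\Xi(1/n)+2/n\le C(J^2+1/n).
\end{equation}

\textit{Step 2: the mean of the truncated score.} Let $z_n=z(1/n)\le\sqrt{2\log n}$ and $\psi^\circ(z)=\psi(|z|\wedge z_n)$. Put $\gamma=\E\psi^\circ(X)-\E\psi^\circ(Z)$. Then
\[
    \gamma=\int_0^{z_n}\Xi\{2\Pb(z)\}\,\psi'(z)\,dz
    =\frac12\int_{1/n}^1\Xi(u)\,D\{z(u)\}\Bigl\{\frac u2\Bigl(1-\frac u2\Bigr)\Bigr\}^{-3/2}du .
\]
On $[1/n,3/4]$ we have $D\{z(u)\}\ge1/(C\log n)$, so $\gamma\ge J/(C\log n)$. By \eqref{eq:hell} and the hypothesis, $\sqrt n\gamma\to\infty$.

\textit{Step 3: rejection.} Since $\Pr(|Z|>z_n)=1/n$ and $\E\psi(Z)^2<\infty$, the Markov and Cauchy--Schwarz inequalities give
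\[
    \psi(z_n)\le C\sqrt n,\qquad\E\psi(Z)-\E\psi^\circ(Z)\le C/\sqrt n .
\]
Because $\Xi\ge0$,
\[
    \E\psi^\circ(X)^2-\E\psi^\circ(Z)^2=\int_0^{z_n}2\psi(z)\psi'(z)\,\Xi\{2\Pb(z)\}\,dz\le2\psi(z_n)\gamma .
\]
So $\Var\psi^\circ(X)\le C(1+\sqrt n\gamma)$. For large $n$ we have $\psi_n\ge\psi^\circ$, and always $m_n\le\E\psi(Z)$. By \eqref{eq:A} and Chebyshev's inequality,
\[
    \sqrt nA\ge\sqrt n\gamma-O_p\bigl\{(1+\sqrt n\gamma)^{1/2}\bigr\}\to_p\infty .
\]
The conclusion follows from \eqref{eq:S2}.
\end{proof}

\section{Logical dependencies among the results}\label{app:dependencies}

The only result of \citet{lawford26} used in the proofs is the mixture representation \eqref{eq:mixture}. Table~\ref{tab:deps} lists the remaining inputs. Every statement about $\widetilde T_n$ passes through Lemma~\ref{lem:sandwich}, usually by way of \eqref{eq:S1} and \eqref{eq:S2}.

\begin{table}[h]
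\small\centering
\caption{Dependency map}\label{tab:deps}
\begin{tabular}{lll}
\toprule
Result & Content & Main inputs\\
\midrule
Lemma~\ref{lem:linear} & Linearisation & Euler's integral; \eqref{eq:mixture}\\
Lemmas~\ref{lem:sandwich}, \ref{lem:score} & Reduction; score growth & Lemma~\ref{lem:linear}\\
Theorem~\ref{thm:null} & Null limits & Lemmas~\ref{lem:sandwich}, \ref{lem:score}\\
Proposition~\ref{prop:rate} & Null accuracy & Lemmas~\ref{lem:sandwich}, \ref{lem:score}\\
Proposition~\ref{prop:estimator} & Estimation error & Lemmas~\ref{lem:linear}, \ref{lem:score}\\
Proposition~\ref{prop:barrier} & Root-$n$ barrier & Lemmas~\ref{lem:linear}, \ref{lem:sandwich}\\
Lemma~\ref{lem:outliers} & Response to outliers & Lemma~\ref{lem:score}; Theorem~\ref{thm:null}\\
Theorem~\ref{thm:edge} & Edge optimality & Theorem~\ref{thm:null}; Lemma~\ref{lem:outliers}\\
Lemma~\ref{lem:examples} & Edge conditions & Lemma~\ref{lem:linear}\\
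Theorem~\ref{thm:power} & Uniform power & Lemmas~\ref{lem:outliers}, \ref{lem:examples}; Theorem~\ref{thm:edge}\\
Corollary~\ref{cor:domination} & Combined weight & Theorems~\ref{thm:null}, \ref{thm:edge}, \ref{thm:power}\\
Theorem~\ref{thm:mixtures} & Gaussian mixtures & Lemmas~\ref{lem:linear}, \ref{lem:sandwich}, \ref{lem:score}\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
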